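# Network Sizes for Threshold Networks with Symmetries

Claude

*Autonomous unpublished manuscript*

This paper determines how large a threshold network must be in order to compute an invariant function by weight sharing. Let any group of permutations of the inputs be given, with $K$ orbits on the input vectors. For every invariant function $f$, the smallest symmetry network computing $f$ is shown to have size $2^{\tau(f)}$, to within a factor polynomial in $K$. Here $\tau(f)$ is an explicit parameter measuring one kind of parity obstruction. The obstruction is absent for the automorphism group of any graph, while for some other groups it makes weight sharing exponentially expensive.

## 1. INTRODUCTION

This paper takes up a question raised by the work of Shawe-Taylor (1995). He showed that a threshold network with $N$ nodes, whose weights fall into $W$ classes of equal value, generalises reliably from a sample of size

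$$O\left(\frac1\varepsilon\left[W\log\frac N\varepsilon+\log\frac1\delta\right]\right).$$

His leading examples are the symmetry networks, whose weight classes are the orbits of a group $\Gamma$. Such a network computes only $\Gamma$-invariant functions, a fact which extends one part of the Group Invariance Theorem of Minsky and Papert (1988). The other part says that a perceptron loses nothing by sharing its weights. For multilayer networks we need to know what is lost, since a sample size bound helps only if a network of manageable size can compute the target.

The natural yardstick is the number $K$ of orbits of $\Gamma$ on the input vectors. There are $2^K$ invariant functions, so some of them need $K^{\Omega(1)}$ nodes. Following a conjecture of Clote and Kranakis (1991), Babai *et al.* (1992) showed that on Boolean inputs $K^{O(1)}$ nodes always suffice, but their circuits are not required to respect the symmetry. General constructions which do respect it use a node for every input vector, a node for every group element (Ravanbakhsh, 2020), or tensors of high order (Maron *et al.*, 2019). These can be exponentially large when $K$ is polynomial.

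More is known for particular groups. Shawe-Taylor (1993) related the discriminating power of symmetry networks to graph isomorphism. Anderson and Dawar (2017) and Dawar and Wilsenach (2021) developed lower bound methods for actions of symmetric and alternating groups, and He and Rossman (2022) treated symmetric formulas for products of permutations. Bhattacharyya (2026) obtained economical networks for sets and for a class of graph functions, and left other groups open.

Here we treat every group and every invariant function. If there are $n$ inputs and $N_\Gamma(f)$ is the least size of a symmetry network for $f$, we prove that

$$\frac{2^{\tau(f)}}{4n}\leqslant N_\Gamma(f)\leqslant K^c\,2^{\tau(f)},$$

where $c$ is an absolute constant and $n<K$. The lower bound holds because a small symmetry network is forced to have certain symmetries beyond those built into it, which we call twists. The upper bound, which is the main work, says that up to a polynomial in $K$ there is no other obstruction.

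Section 2 defines twists and states the results, and Section 3 lists the facts that we quote. Section 4 proves a structure theorem for permutation groups, from which Section 5 derives the upper bound after proving the lower one. Section 6 describes what remains open.

## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. *Symmetry Networks and Twists*

Our networks are feedforward networks of linear threshold nodes with one output. Thresholds are treated as weights from a constant node. The other input nodes form a set $I$ of size $n$ and take values in $\{0,\dots,a-1\}$, where $a\geqslant2$ is arbitrary. The *size* of a network is $n$ plus the number of computational nodes.

An automorphism is a permutation of the nodes which preserves $I$ and the connections, and fixes the constant node and the output. For $\Gamma\leqslant\mathrm{Sym}(I)$, a *symmetry network for* $\Gamma$ is a network together with a group of weight preserving automorphisms which induces $\Gamma$ on $I$. The orbits of this group on connections are the *weight classes*. We place no restriction on the depth, the weights, or the action on hidden nodes.

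THEOREM 2.1 (Shawe-Taylor, 1989). *The function computed by a network is invariant under the permutation of $I$ induced by any weight preserving automorphism.*

Throughout, $K$ is the number of orbits of $\Gamma$ on $\{0,\dots,a-1\}^I$, and $f$ is a $\Gamma$-invariant function from this set to $\{0,1\}$. We write $N_\Gamma(f)$ for the least size of a symmetry network for $\Gamma$ computing $f$.

DEFINITION 2.2. An *array* of a permutation group $G$ consists of $m\geqslant5$ disjoint sets of points $R_1,\dots,R_m$, called *rows*, each identified with one non-empty set $R$. We require $G$ to contain every even permutation of the rows, acting through the identifications and fixing all other points.

For $g\in\mathrm{Sym}(R)$ let $g_i$ act as $g$ on $R_i$ and fix all other points. If $g_1g_2^{-1}\in G$, we call each $g_i$ a *twist of $G$ with $m$ rows*.

The number $\tau(f)$ is the largest $m$ such that $f$ fails to be invariant under some twist of $\Gamma$ with $m$ rows, or $0$ if there is no such twist. We put $\tau(\Gamma)=\max_f\tau(f)$.

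For example, take $m\geqslant5$ ordered pairs of Boolean inputs. Let $\Gamma$ permute the pairs arbitrarily and reverse any even number of them, so that $K=\binom{m+2}2+1$. Reversing a single pair is a twist. Let $f=1$ when every pair reads $01$ or $10$ and an odd number read $10$. Then $\tau(f)=m$.

### 2.2. *Main Results*

Logarithms without a subscript are natural. All constants are independent of $n$, $a$ and $\Gamma$.

THEOREM 2.3. *A symmetry network for $\Gamma$ of size less than $2^m/(4m)$ computes a function invariant under every twist of $\Gamma$ with $m$ rows. Hence*

$$N_\Gamma(f)\geqslant 2^{\tau(f)}/(4n).$$

THEOREM 2.4. *There is a constant $c$ such that, for every $\Gamma$, every invariant function $f$ is computed by a symmetry network for $\Gamma$ with at most $K^c$ weight classes and size at most*

$$K^c\,2^{\tau(f)}.$$

The function in the example has an unconstrained network with one hidden layer of $3m$ nodes. Its smallest symmetry network, of any depth, has size $2^m$ up to a factor polynomial in $m$. Thus the second part of the Group Invariance Theorem fails for networks with one hidden layer.

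COROLLARY 2.5. *For every $\Gamma$ we have $\max_fN_\Gamma(f)=\big(K2^{\tau(\Gamma)}\big)^{\Theta(1)}$.*

COROLLARY 2.6. *If $\Gamma$ is the automorphism group of a family of relations on $I$ of arity at most $r$, then $\tau(\Gamma)\leqslant r$. In particular, for the automorphism group of any coloured directed graph, every invariant function has a symmetry network of size at most $K^c$.*

The last result shows that one easily trained symmetry network can replace all those of a given size.

COROLLARY 2.7. *For every $\Gamma$ and $s\geqslant1$ there is a symmetry network of size $sK^{O(1)}$ which, by varying only the weights into its output node, computes every function $f$ with $N_\Gamma(f)\leqslant s$. For any such target and any input distribution, one pass through a sample of size*

$$\left\lceil\frac1\varepsilon\left[K\log2+\log\frac1\delta\right]\right\rceil$$

*trains it to error at most $\varepsilon$ with probability at least $1-\delta$.*

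## 3. THEORETICAL BACKGROUND

### 3.1. *Counting Orbits*

We shall need coordinates with different ranges. Let $\Omega$ be a finite set of *positions*, position $\omega$ taking values in $\{0,\dots,a_\omega-1\}$ with $a_\omega\geqslant2$. It is *binary* if $a_\omega=2$. Groups acting on $\Omega$ are assumed to preserve the numbers $a_\omega$.

For $S\subseteq\Omega$ let $X(S)$ be the set of assignments of values to $S$. If $S$ is $G$-invariant, $G^S$ is the group induced on $S$, and $k(G,S)$ is the number of its orbits on $X(S)$. For disjoint invariant sets $S,T$ and a subgroup $H\leqslant G$ we have

$$k(G,S\cup T)\geqslant k(G,S)\,k(G,T),\qquad k(H,S)\leqslant|G:H|\,k(G,S).\tag{1}$$

Since the sum of the values is an invariant,

$$k(G,S)\geqslant1+\sum_{\omega\in S}(a_\omega-1)\geqslant|S|+1.\tag{2}$$

### 3.2. *Previous Results*

Standard facts about permutation groups can be found in Dixon and Mortimer (1996). We write $M'$ for the derived subgroup of $M$. The first of the four results we quote depends on the classification of finite simple groups.

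THEOREM 3.1 (Maróti, 2002). *A primitive group of degree $m$ which does not contain $\mathrm{Alt}(m)$ has order less than both $3^m$ and $50m^{\sqrt m}$.*

THEOREM 3.2 (Kovács and Praeger, 1989). *A permutation group $M$ of degree $b$ satisfies $|M:M'|\leqslant3^{b/3}$.*

THEOREM 3.3 (Dixon and Mortimer, 1996, Theorem 5.2A). *Let $m\geqslant10$. A subgroup of $\mathrm{Alt}(m)$ of index less than $\frac12\binom m{\lfloor m/2\rfloor}$ has an invariant set $S$ with $|S|>m/2$ such that it contains $\mathrm{Alt}(S)$.*

THEOREM 3.4 (Scott, 1980). *Suppose that a subgroup of a direct product of non-abelian finite simple groups projects onto every factor. Then it is a direct product of full diagonal subgroups, one for each class of a uniquely determined partition of the factors.*

## 4. THE STRUCTURE OF GROUPS WITH FEW ORBITS

That few orbits must be explained by large alternating sections is the idea behind the work of Babai *et al.* (1992) and Babai and Pyber (1994). We need a form of it which preserves symmetry. We shall show that, after a preliminary reduction, every group has a subgroup of index $K^{O(1)}$ which is a direct product of groups of arrays.

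We begin with four lemmas. The commutator calculation in the first is classical.

LEMMA 4.1. *Let $G$ permute disjoint non-empty sets $R_1,\dots,R_m$, inducing at least $\mathrm{Alt}(m)$. Suppose that an element of $G$ permutes $p$ of these sets cyclically and fixes every other point, where $3\leqslant p\leqslant(m+1)/2$. Then the sets are the rows of an array of $G$, with identifications given by elements of $G$.*

*Proof.* Suppose that the supports of $g$ and $g'$ meet exactly in $R_1$, and that each maps $R_1$ to another of the sets. On the support of $g'$ the element $g$ agrees with $z=\prod_{x\in R_1}(x,gx)$. Hence

$$gg'g^{-1}g'^{-1}=z\,g'zg'^{-1}=\prod_{x\in R_1}(x,\,gx,\,g'x).\tag{3}$$

Apply this to two conjugates of the given element. After a further conjugation we obtain $h\in G$ of order 3, which maps $R_1\to R_2\to R_3$ and fixes all other points.

For each $j\geqslant4$ choose a conjugate $h'$ of $h$ which maps $R_1$ to $R_j$ and whose support avoids $R_2$ and $R_3$. Identify $R_2$, $R_3$ and $R_j$ with $R_1$ through $h$, $h^2$ and $h'$ respectively. By (3) the commutator of $h$ and $h'$ is the row permutation $(1,2,j)$. These cycles, together with $h=(1,2,3)$, generate $\mathrm{Alt}(m)$. ∎

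Given rows $R_1,\dots,R_m$ identified with $R$, and $M\leqslant\mathrm{Sym}(R)$, let $D(M)$ be the kernel of the homomorphism

$$M\wr\mathrm{Sym}(m)\longrightarrow M/M'\times\{\pm1\}$$

which takes the product of the $m$ components and the sign of the row permutation. We let $D(M)$ fix all points outside the rows. If $\gamma$ maps each row to itself, $\gamma[i]\in\mathrm{Sym}(R)$ denotes its component on $R_i$.

LEMMA 4.2. *Given an array of $G$, let $M=\{g\in\mathrm{Sym}(R):g_1g_2^{-1}\in G\}$.*

(i) *If $\gamma\in G$ maps each row to itself, then $\gamma[i]\gamma[j]^{-1}\in M$ for all $i,j$.*

(ii) *$M$ is a group and $D(M)\leqslant G$.*

(iii) *If $G$ permutes the rows and $C$ is their union, then $|G^C:D(M)|\leqslant2|B:M'|$ for some $B\leqslant\mathrm{Sym}(R)$ in which $M$ is normal.*

*Proof.* (i) We may take $i=1$ and $j=2$. For an even row permutation $\pi$, the element $\gamma\pi\gamma^{-1}\pi^{-1}$ is trivial outside the array and has component $\gamma[l]\gamma[\pi^{-1}l]^{-1}$ on row $l$. A suitable 3-cycle on rows $1,2,3$ therefore gives an element supported on these rows, with first component $g=\gamma[1]\gamma[2]^{-1}$. Repeating the operation on this element with a 3-cycle on rows $1,4,5$ gives $g_1g_5^{-1}$, which is conjugate in $G$ to $g_1g_2^{-1}$.

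(ii) Let $g,h\in M$. The product of $g_1g_2^{-1}$ and $h_1h_3^{-1}$ has components $gh$ on row 1 and $1$ on row 4, so $gh\in M$ by (i). Their commutator is $[g,h]_1$. The elements $g_ig_j^{-1}$ and $[g,h]_1$, with the even row permutations, generate $D(M)$.

(iii) Let $B$ consist of the first components of those $\gamma\in G$ which map each row to itself. Applying (i) to rows 1 and 3 of $\gamma g_1g_2^{-1}\gamma^{-1}$ shows that $M$ is normal in $B$. Also (i) gives $|G^C|\leqslant m!\,|B||M|^{m-1}$, whereas $|D(M)|=\frac12m!\,|M'||M|^{m-1}$. ∎

LEMMA 4.3. *Let $\pi$ map $G$ homomorphically onto a group which has a non-abelian minimal normal subgroup $T$ with trivial centraliser. If $H_1,\dots,H_r$ are normal in $G$ and each $\pi(H_i)\neq1$, then $\pi(\bigcap H_i)\supseteq T$.*

*Proof.* A normal subgroup not containing $T$ centralises it, so each $\pi(H_i)$ contains $T$. Then $\pi(H_1\cap H_2)\supseteq[\pi(H_1),\pi(H_2)]\supseteq T$, and we continue by induction. ∎

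For transitive $M$ a sharper form of the next lemma is due to Guralnick *et al.* (2017).

LEMMA 4.4. *If $M$ is normal in a permutation group $B$ of degree $b$, and $M$ has $t$ orbits, then $|B:M|\leqslant16^b\,t!$.*

*Proof.* Passing to a subgroup of $B$ of index at most $t!$, we may suppose that $B$ and $M$ have the same orbits. In this case we prove $|B:M|\leqslant16^b$ by induction on $b$.

There is nothing to prove if $B=1$. Otherwise take an orbit $Y$ of size $y>1$ and a system of minimal blocks of size $u\geqslant2$ in it, allowing $u=y$. Replacing $Y$ by the set of blocks lowers the degree by at least $y/2$. Let $L$ be the kernel of the action of $B$ on the new domain. By induction it suffices to show that $|L:L\cap M|\leqslant4^y$.

The stabiliser of a block acts primitively on it. If $u\leqslant4$, or if this primitive group does not contain $\mathrm{Alt}(u)$, then $|L|\leqslant3^y$ by Theorem 3.1.

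In the remaining case let $L_0$ consist of the elements of $L$ which are even on each block. It is normal in $B$, so its projections on the blocks are all trivial or all $\mathrm{Alt}(u)$. By Theorem 3.4 it is a direct product of non-abelian simple groups. Thus $L_0=(L_0\cap M)\times L_1$, with $L_1$ normal in $B$. Now $L_1$ is supported on $Y$ and centralises $M$, which is transitive on $Y$, so $|L_1|\leqslant y$. Hence $|L:L\cap M|\leqslant2^yy\leqslant4^y$. ∎

Call a group on $\Omega$ *reduced* if it contains no 3-cycle of binary positions. Call it *standard* if it is a direct product, possibly empty, of groups $D(M)$ on disjoint arrays, each satisfying

$$|X(R)|\leqslant k(D(M),C)^{10},\tag{4}$$

where $C$ is the union of the rows of that array.

THEOREM 4.5. *There is a constant $A$ such that every reduced group $G$ on $\Omega$ has a standard subgroup of index at most $k(G,\Omega)^A$.*

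The proof repeatedly passes to subgroups. Each passage may increase the number of orbits, and we use a potential function to keep the total cost under control.

Call an orbit $O\subseteq\Omega$ of $G$ *natural* if its positions are binary and $G^O\supseteq\mathrm{Alt}(O)$. Fix a large constant $y_0$. Give $O$ the weight $\frac32\log(|O|+1)$ if $|O|\geqslant y_0$ and $O$ is not natural, and the weight $\log(|O|+1)$ otherwise. For an invariant set $S$ let $\Psi(G,S)$ be the total weight of the orbits in $S$.

LEMMA 4.6. *If $y_0$ is large enough, the following hold.*

(i) *$\Psi(G,S)\leqslant\log k(G,S)$.*

(ii) *If the orbits of $G$ in $S$ have equal sizes, then $\Psi(G,S)\geqslant\log(|S|+1)$. Moreover $\Psi(G,S)\geqslant\frac32\log(|S|+1)$, unless $|S|<y_0$ or $S$ is a natural orbit.*

(iii) *If $H$ is normal in $G$, then $\Psi(H,S)\geqslant\Psi(G,S)$.*

*Proof.* For (i), by (1) and (2) we need only consider an orbit of size $y\geqslant y_0$ which is not natural. If it is not binary, then $k\geqslant\binom{y+2}2$. If it has $u\geqslant2$ blocks of size $v\geqslant2$, the multiset of block sums is invariant, and $k\geqslant\binom{u+v}u\geqslant y^2/24$. Otherwise Theorem 3.1 gives $k\geqslant2^y/(50y^{\sqrt y})$. Each bound exceeds $(y+1)^{3/2}$ for large $y$.

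For (ii), the case of one orbit is the definition. With $r\geqslant2$ orbits and $|S|=y$, the weight is at least $r\log(1+y/r)\geqslant2\log(1+y/2)$, which is enough.

For (iii), apply (ii) to $H$ on each orbit of $G$. An orbit which is natural for $H$ is natural for $G$. ∎

Call $G$ *stable* if every normal subgroup $H$ satisfies

$$\Psi(H,S)-\Psi(G,S)\leqslant1.1\log|G:H|\tag{5}$$

for $S=\Omega$. By Lemma 4.6(iii), the inequality then holds for every $G$-invariant $S$.

LEMMA 4.7. *Let $G$ be reduced and stable, and let $O$ be an orbit of greatest size. If $|O|$ exceeds a suitable constant, then $G$ has an array whose rows it permutes, with $m\geqslant|O|^{1/2}$ rows of size at most $m^{4/5}$.*

*Proof.* We first examine an arbitrary orbit $Y$ with $|Y|>1$. Fix a system of $m\geqslant2$ blocks of size $b\geqslant1$ which $G$ permutes primitively, with kernel $H_Y$. Let $\sigma_Y$ be the value of $\Psi(H_Y,\cdot)$ on one block, so that $\sigma_Y\geqslant\log(b+1)$. Then

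$$\Psi(H_Y,Y)-\Psi(G,Y)\geqslant m\sigma_Y-\tfrac32\log(mb+1)\geqslant(m-\tfrac32)\sigma_Y-\tfrac32\log m.\tag{6}$$

By (5) this is at most $1.1\log|G:H_Y|\leqslant1.1\log m!$. So $b$ is bounded in terms of $m$, and $m$ tends to infinity with $|Y|$. Since $\sigma_Y\geqslant\log2$, Theorem 3.1 shows that for large $m$ the group $G/H_Y$ contains $\mathrm{Alt}(m)$.

Call $Y$ *large* if $|Y|\geqslant y_1$, where the constant $y_1$ ensures this conclusion, the bound $m\geqslant7$, and (7) below. Large orbits with a common kernel have the same $m$, and the actions on their blocks are equivalent. Summing (6) over these orbits and using (5) gives

$$(m-\tfrac32-3\log m)\sum\sigma_Y\leqslant1.1\log m!=1.1\,(m\log m-m+O(\log m)).$$

Therefore

$$\sum\sigma_Y\leqslant1.1\log m.\tag{7}$$

In particular every large orbit has $b\leqslant m^{1.1}$, that is, $b\leqslant|Y|^{11/21}$.

From now on $m$, $b$ and $H=H_O$ refer to $O$. Let $C$ be the union of the large orbits with kernel $H$. Let $E$ be the intersection of the kernels of the other large orbits, or $G$ if there are none. None of these other kernels lies in $H$, because a proper quotient of $G/H_Y$ has order at most 2. By Lemma 4.3, $E$ induces at least $\mathrm{Alt}(m)$ on the blocks of $O$. We may assume $|O|^{11/21}\geqslant y_1$, so every orbit of $E$ outside $C$ has at most $|O|^{11/21}$ points.

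We claim that $b\leqslant m^{3/4}$. Suppose instead that $m^{3/4}<b\leqslant m^{1.1}$. Then (7) and Lemma 4.6(ii) show that each block of $O$ is a natural orbit of $H$. Let $T\cong\mathrm{Alt}(b)^m$ be the product of the alternating groups on the blocks. The group $H^O\cap T$ projects onto each factor. By Theorem 3.4 and primitivity, it is either $T$ or a single diagonal subgroup.

If it is diagonal, then $|G^O|\leqslant m!\,2^m\,b!$. Applying (5) to the kernel of the action on $O$ gives

$$mb\log2-\tfrac32\log(mb+1)\leqslant1.1\log(m!\,2^m\,b!)=O(m^{1.1}\log m),$$

which is false for large $m$. So $T\leqslant G^O$.

Now $T$ is a minimal normal subgroup of $G^O$ with trivial centraliser, and hence lies in $E^O$. It is minimal normal there too, since $E$ is transitive on the blocks. We have $\log|T|\geqslant m^{7/4}$. By contrast, $E$ induces on each of its other orbits a group of order $\exp O(m^{1.35}\log m)$. Outside $C$ this holds because the orbit has at most $m^{1.1}$ points. Inside $C$ it holds because, by (7), the blocks of the other orbits of $G$ have at most $m^{0.35}$ points.

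The kernel of $E$ on each of its other orbits therefore acts non-trivially on $O$. By Lemma 4.3 the intersection of these kernels induces at least $T$ on $O$. Thus $G$ contains a 3-cycle of binary positions, although it is reduced. This proves the claim, and with it $|O|\leqslant m^{7/4}$.

Unite corresponding blocks of the orbits in $C$ to form sets $R_1,\dots,R_m$, which $G$ permutes. By (7) there are at most $2\log m$ orbits in $C$, and none is larger than $O$. So $|R_i|\leqslant m^{4/5}$. The orbits of $E$ outside $C$ have at most $m^{11/12}$ points.

Choose a prime $p$ with $m/4<p\leqslant m/2$, and an element of $E$ of $p$-power order inducing a $p$-cycle on the $R_i$. It acts trivially on every invariant set of fewer than $p$ points. It therefore fixes every point outside the $p$ sets which it moves, and Lemma 4.1 applies. ∎

*Proof of Theorem 4.5.* Put

$$\Lambda(G,\Omega)=\log k(G,\Omega)-0.95\,\Psi(G,\Omega).$$

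By Lemma 4.6(i), $\Psi/20\leqslant\Lambda\leqslant\log k$. We prove by induction on $|G|+|\Omega|$ that there is a standard subgroup $\Delta$ with $\log|G:\Delta|\leqslant A\Lambda(G,\Omega)$. Here $A=20y_2$ for a sufficiently large constant $y_2$.

If no orbit has more than $y_2$ points, then $\log|G|\leqslant y_2\Psi\leqslant A\Lambda$, and we take $\Delta=1$.

If $G$ is not stable, choose a normal subgroup $H$ violating (5) for $S=\Omega$. It is proper and reduced, and by (1)

$$\Lambda(H,\Omega)\leqslant\Lambda(G,\Omega)-0.045\log|G:H|.$$

Since $0.045A\geqslant1$, the subgroup of $H$ given by induction serves for $G$.

Otherwise take the array of Lemma 4.7, with $m\geqslant\sqrt{y_2}$ rows of size $b\leqslant m^{4/5}$ and union $C$. Let $M$ be as in Lemma 4.2, with $t$ orbits on $R$ and $q$ orbits on $X(R)$. Put $D=D(M)$ and $J=|G^C:D|$. Lemmas 4.2 and 4.4 and Theorem 3.2 give

$$J\leqslant50^b\,t!.$$

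The number of rows whose contents lie in a given orbit of $M$ is $D$-invariant. Hence

$$k(D,C)\geqslant Q:=\binom{m+q-1}m.$$

By (1) and (2) we have $q\geqslant2^t$ and $q\geqslant b+1$, so

$$Q\geqslant(m/b)^b\geqslant m^{b/5}\qquad\text{and}\qquad\log_2Q\geqslant\min(m,2^t-1).$$

Since $t\leqslant m^{4/5}$, these bounds show that $\log J=o(\log Q)$ uniformly as $m\to\infty$. For large $y_2$ we therefore have $J^{101}\leqslant Q$, and then (1) gives

$$k(G,C)\geqslant Q/J\geqslant J^{100}.\tag{8}$$

Next we check (4). By (2), $|X(R)|\leqslant q^b$. If $q\leqslant m^2$, then $q^b\leqslant Q^{10}$. If $q>m^2$, then $Q\geqslant(q/m)^m\geqslant q^{m/2}\geqslant q^b$.

Finally let $G_1$ be the pointwise stabiliser of $C$, acting on $\Omega_1=\Omega\setminus C$. It is reduced and normal in $G$, and $D\times G_1$ has index $J$ in $G$. From (1) and Lemma 4.6,

$$k(G_1,\Omega_1)\leqslant\frac{J\,k(G,\Omega)}{k(G,C)},\qquad\Psi(G_1,\Omega_1)\geqslant\Psi(G,\Omega)-\log k(G,C).$$

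Together with (8) these give

$$\Lambda(G_1,\Omega_1)\leqslant\Lambda(G,\Omega)+\log J-0.05\log k(G,C)\leqslant\Lambda(G,\Omega)-4\log J.$$

If $\Delta_1\leqslant G_1$ is given by induction, then $D\times\Delta_1$ is standard. Its index $J\,|G_1:\Delta_1|$ satisfies the required bound. ∎

## 5. PROOF OF MAIN RESULTS

The lower bound adapts the method of supports used by Anderson and Dawar (2017) and Dawar and Wilsenach (2021). The idea of moving a twist to a place where it cannot be seen goes back to Cai *et al.* (1992).

*Proof of Theorem 2.3.* Let the network have size $s<2^m/(4m)$, and let $g_1\neq1$ be a twist with $m$ rows. Each row has at least two points, so $s>2m$ and hence $m\geqslant10$.

Nodes related by a weight preserving automorphism which fixes all inputs always have equal outputs. Merge the nodes in each orbit of the kernel of the action on $I$. The weight into a merged node from another is the total weight into any one of its members from the members of the other. The function is unchanged and the size does not increase, so we may assume that $\Gamma$ itself acts on the network.

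For a set $S$ of rows let $V_S\leqslant\Gamma$ be the abelian group generated by the $g_ig_j^{-1}$ with $i,j\in S$. Write $V$ when $S$ contains all the rows. We claim that every node $v$ is fixed by $V_{S(v)}$ for some set $S(v)$ of more than $m/2$ rows. For an input node or the constant node we take all rows not containing it.

For a computational node let $P$ be its stabiliser in $V\rtimes\mathrm{Alt}(m)$, with image $\bar P$ in $\mathrm{Alt}(m)$. Then

$$|\mathrm{Alt}(m):\bar P|\cdot|V:P\cap V|\leqslant s<\tfrac12\tbinom m{\lfloor m/2\rfloor}.\tag{9}$$

Let $S$ be the set given by Theorem 3.3 for $\bar P$. The first factor in (9) is at least $\binom m{m-|S|}\geqslant2^{m-|S|}$. As $V$ is abelian and $\bar P\supseteq\mathrm{Alt}(S)$, the group $U=P\cap V_S$ is normalised by $\mathrm{Alt}(S)$.

Suppose that $U\neq V_S$, and apply Lemma 4.2 to $U\rtimes\mathrm{Alt}(S)$ and the rows in $S$. The resulting group $M$ has index $d\geqslant2$ in $\langle g\rangle$, and all components on $S$ of any element of $U$ agree modulo $M$. Reduction modulo $M$ maps $V_S$ onto a group of order $d^{|S|-1}$, and $U$ onto one of order at most $d$. The second factor in (9) is therefore at least $2^{|S|-2}$. This gives $s\geqslant2^{m-2}$, a contradiction, and the claim follows with $S(v)=S$.

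Now define

$$\theta(v)=(g_1g_j^{-1})\,v\qquad\text{for any }j\in S(v).$$

By the claim, the choice of $j$ is immaterial. For any two nodes $u,v$ the sets $S(u)$ and $S(v)$ meet, so $\theta$ agrees on $u$ and $v$ with a single weight preserving automorphism. It follows that $\theta$ is itself a weight preserving automorphism. On the inputs it acts as $g_1$, and Theorem 2.1 completes the proof. ∎

For the upper bound we must first arrange that the group is reduced.

LEMMA 5.1. *There is a $\Gamma$-invariant partition $\Omega$ of $I$ with the following properties, where each part is a position whose value is the sum of its inputs.*

(i) *The group $G$ induced on $\Omega$ is reduced, and $k(G,\Omega)=K$.*

(ii) *Every invariant $f$ is given by a $G$-invariant function $\bar f$ on $X(\Omega)$, and $\bar f$ is invariant under all twists of $G$ with more than $\tau(f)$ rows.*

*Proof.* If $a\geqslant3$, take singletons. If $a=2$, join two inputs when a 3-cycle in $\Gamma$ moves both, and take the connected components. For each component $Z$ which is not a singleton, $|Z|\geqslant3$ and $\Gamma\supseteq\mathrm{Alt}(Z)$. This group is transitive on the assignments to $Z$ with a given sum. So the orbits of $\Gamma$ on input vectors correspond to those of $G$ on $X(\Omega)$, and $\bar f$ is well defined.

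If $\gamma\in\Gamma$ maps a part to itself, then $\gamma^2$ is even on that part, and its action there can be cancelled within $\Gamma$. The binary positions are the singletons. A 3-cycle of them in $G$ would thus give a 3-cycle of the same inputs in $\Gamma$, which is impossible. Hence $G$ is reduced.

Consider an array of $G$ with $m$ rows, and let $R_i$ be the set of inputs in its $i$th row. Let $\Gamma_0\leqslant\Gamma$ be the inverse image of the group of even row permutations. By the same cancellation, $\Gamma_0$ has an element which cycles three of the $R_i$ and fixes all other inputs. Lemma 4.1 makes the $R_i$ an array of $\Gamma_0$, whose identifications induce the given ones.

Let $\bar g_1$ be a twist of the array of $G$, and lift $\bar g_1\bar g_2^{-1}$ to $\gamma\in\Gamma$. By Lemma 4.2(i), $g=\gamma[1]\gamma[3]^{-1}$ gives a twist $g_1$ of $\Gamma$ with $m$ rows, and it induces $\bar g_1$. If $m>\tau(f)$, then $f$ is invariant under $g_1$, so $\bar f$ is invariant under $\bar g_1$. ∎

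*Proof of Theorem 2.4.* Take $\Omega$, $G$ and $\bar f$ from Lemma 5.1. Theorem 4.5 gives a standard subgroup $\Delta\leqslant G$ of index at most $K^A$. By (1),

$$K_1:=k(\Delta,\Omega)\leqslant K^{A+1}.$$

Two layers of threshold nodes provide, for each position $\omega$ and value $v$, a *value node* which fires when $\omega$ has value $v$. By (2) these layers have $O(K)$ nodes, and $\Gamma$ acts on them. Above them we first build a network for $\bar f$ on which $\Delta$ acts.

Consider one factor $D=D(M)$ of $\Delta$, with $m$ rows. As before put $q=k(M,R)$ and $Q=\binom{m+q-1}m$, so that $m,q\leqslant Q\leqslant K_1$. For each row $i$ and each $y\in X(R)$, an AND of value nodes tests whether row $i$ has contents $y$. By (4) there are $K^{O(1)}$ such *row nodes*, and $D$ permutes them. We define a *type* for the contents of the array, and compute it by nodes fixed by $\Delta$. There are two cases.

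*Case 1: $m>\max(\tau(f),q)$.* The type records, for each orbit of $M$ on $X(R)$, how many rows have contents in that orbit. Two layers of threshold nodes above the row nodes test each possible value of each count.

By Lemma 5.1, $\bar f$ is invariant under all the twists $g_i$ with $g\in M$, and so under $M\wr\mathrm{Alt}(m)$. Two contents of the same type are related by $M\wr\mathrm{Sym}(m)$. Since $m>q$, some two rows lie in the same orbit of $M$, and the row permutation can be taken to be even. So $\bar f$ depends on this array only through its type.

*Case 2: $m\leqslant\max(\tau(f),q)$.* If $m\leqslant q$, then $Q\geqslant2^{m-1}$. In either event $2^m\leqslant2K_12^{\tau(f)}$. The type is now the orbit of the contents under $D$, so again $\bar f$ depends only on the type.

For a set $S$ of rows let $D_S$ be the subgroup of $D$ supported on these rows. It has index at most $2|M:M'|\leqslant2|X(R)|$ in $M\wr\mathrm{Sym}(S)$. It therefore has at most $2|X(R)|Q$ orbits on the assignments to the rows in $S$. For each such orbit $U$ we provide a node $(S,U)$, which fires when the contents of these rows lie in $U$. For empty $S$ the node is constant.

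If $i\in S$, then $D_{S\setminus\{i\}}\leqslant D_S$. So $U$ is determined by the orbit $U'$ on $S\setminus\{i\}$ together with the contents $y$ of row $i$. Provide an AND node for every quadruple $(S,i,U',y)$, and let $(S,U)$ be the OR of all those which determine $U$. Because every choice of $i$ is included, $D$ acts on this construction by weight preserving automorphisms. The nodes $(S,U)$ for which $S$ contains all rows are fixed, and they give the type.

There are $2^mK^{O(1)}$ nodes here. They need only $K^{O(1)}$ weight classes, since $D$ is transitive on the sets $S$ of each size.

We have shown that $\bar f$ is determined by the types of the arrays and the values of the positions outside them. These data are $\Delta$-invariant, so at most $K_1$ combinations occur. An AND node for each combination, followed by an OR, computes $\bar f$. There are fewer than $K$ arrays. The resulting network $\mathcal N$ above the value nodes thus has $K^{O(1)}2^{\tau(f)}$ nodes and $K^{O(1)}$ weight classes under $\Delta$.

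It remains to restore the full symmetry. Take as nodes the pairs $(\gamma,v)$, with $\gamma\in G$ and $v$ in $\mathcal N$, identifying $(\gamma\delta,v)$ with $(\gamma,\delta v)$ for $\delta\in\Delta$. For each connection from $u$ to $v$, give $(\gamma,v)$ a connection of the same weight from $(\gamma,u)$, or from $\gamma u$ if $u$ is a value node or the constant node.

This gives $|G:\Delta|\leqslant K^A$ copies of $\mathcal N$, on which $\Gamma$ acts through left multiplication in $G$, with no increase in the number of weight classes. The copy belonging to $\gamma$ computes $\bar f(\gamma^{-1}x)=\bar f(x)$. The OR of the outputs of the copies is fixed by $\Gamma$ and computes $f$. ∎

If symmetry is not required, Case 2 can be used for every array with only the sets $S=\{1,\dots,j\}$. This recovers the size bound $K^{O(1)}$ of Babai *et al.* (1992), and shows that the factor $2^{\tau(f)}$ is due entirely to weight sharing.

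*Proof of Corollary 2.5.* The upper bound is Theorem 2.4. Let $s=\max_fN_\Gamma(f)$. As $s>n$, Theorem 2.3 gives $4s^2\geqslant2^{\tau(\Gamma)}$. The fully connected feedforward network of size $s$ computes all invariant functions, and so has VC dimension at least $K$. By Baum and Haussler (1989) this dimension is $O(s^2\log s)$. Hence $K2^{\tau(\Gamma)}\leqslant s^{O(1)}$. ∎

*Proof of Corollary 2.6.* Let $g_1$ be a twist with more than $r$ rows. Any $r$ inputs miss some row $j$, and on them $g_1$ agrees with $g_1g_j^{-1}\in\Gamma$. So $g_1$ preserves the relations and lies in $\Gamma$. For $r=2$ this covers every twist. ∎

*Proof of Corollary 2.7.* Let $\Gamma^*$ be generated by $\Gamma$ and its twists with more than $\log_2(4ns)$ rows. By Theorem 2.3, every $f$ with $N_\Gamma(f)\leqslant s$ is $\Gamma^*$-invariant. There are at most $K$ orbits of $\Gamma^*$, and by Theorem 2.4 the indicator of each has a symmetry network of size at most $4nsK^c$. Place these side by side and connect them to a new output node with threshold $1/2$.

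To train, give weight 1 to each orbit containing a positive example and weight 0 to the others. This hypothesis is consistent with the sample and is one of at most $2^K$. For a sample of size $l$, the probability that any of these is consistent and has error above $\varepsilon$ is at most $2^Ke^{-\varepsilon l}$, which is at most $\delta$ for the stated size. ∎

## 6. CONCLUSION

Weight sharing guarantees invariance, and we have determined its cost for every permutation group and every invariant function, to within a polynomial in the number of orbits. For symmetries defined by relations of bounded arity, the hardest invariant functions cost only polynomially more with weight sharing than without it. In general twists are the only further obstruction. Their cost falls on the nodes and not on the weight classes, so the sample size given by Shawe-Taylor's bound stays polynomial in $K$ even when the network must be exponentially large.

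We have made no attempt to optimise $c$, to bound the depth, or to construct the networks efficiently from generators of $\Gamma$. The factor $K^c$ also conceals a good deal when $K$ is exponential in $n$, as it is for properties of graphs. The lower bounds derived from the construction of Cai *et al.* (1992) lie within that factor. A description of these finer obstructions for arbitrary groups would be the natural next step.

## REFERENCES

Anderson, M., and Dawar, A. (2017), On symmetric circuits and fixed-point logics, *Theory Comput. Syst.* **60**, 521–551.

Babai, L., Beals, R., and Takácsi-Nagy, P. (1992), Symmetry and complexity, *in* "Proceedings of 24th ACM Symposium on Theory of Computing," pp. 438–449.

Babai, L., and Pyber, L. (1994), Permutation groups without exponentially many orbits on the power set, *J. Combin. Theory Ser. A* **66**, 160–168.

Baum, E., and Haussler, D. (1989), What size net gives valid generalization?, *Neural Comput.* **1**, 151–160.

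Bhattacharyya, D. (2026), The cost of symmetry: Universality and hardness for permutation-invariant neural networks, arXiv:2612.30403.

Cai, J.-Y., Fürer, M., and Immerman, N. (1992), An optimal lower bound on the number of variables for graph identification, *Combinatorica* **12**, 389–410.

Clote, P., and Kranakis, E. (1991), Boolean functions, invariance groups, and parallel complexity, *SIAM J. Comput.* **20**, 553–590.

Dawar, A., and Wilsenach, G. (2021), Lower bounds for symmetric circuits for the determinant, arXiv:2107.10986.

Dixon, J., and Mortimer, B. (1996), "Permutation Groups," Springer, New York.

Guralnick, R., Maróti, A., and Pyber, L. (2017), Normalizers of primitive permutation groups, *Adv. Math.* **310**, 1017–1063.

He, W., and Rossman, B. (2022), Symmetric formulas for products of permutations, arXiv:2211.15520.

Kovács, L., and Praeger, C. (1989), Finite permutation groups with large abelian quotients, *Pacific J. Math.* **136**, 283–292.

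Maron, H., Fetaya, E., Segol, N., and Lipman, Y. (2019), On the universality of invariant networks, *in* "Proceedings of 36th International Conference on Machine Learning."

Maróti, A. (2002), On the orders of primitive groups, *J. Algebra* **258**, 631–640.

Minsky, M., and Papert, S. (1988), "Perceptrons, Expanded Edition," MIT Press, Cambridge, MA.

Ravanbakhsh, S. (2020), Universal equivariant multilayer perceptrons, *in* "Proceedings of 37th International Conference on Machine Learning."

Scott, L. (1980), Representations in characteristic $p$, *Proc. Sympos. Pure Math.* **37**, 319–331.

Shawe-Taylor, J. (1989), Building symmetries into feedforward network architectures, *in* "Proceedings of First IEE Conference on Artificial Neural Networks," pp. 158–162.

Shawe-Taylor, J. (1993), Symmetries and discriminability in feedforward network architectures, *IEEE Trans. Neural Networks* **4**, 816–826.

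Shawe-Taylor, J. (1995), Sample sizes for threshold networks with equivalences, *Inform. and Comput.* **118**, 65–72.
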